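\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\LARGE A counting approach to sliced Wasserstein rates\\ in random coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the convergence theorem of Lim, Ye, and Han for their sliced Wasserstein estimator in linear random coefficient models. The proof counts the observations in one deterministic spherical cap, and the only probabilistic estimate it needs is the variance of a binomial variable. It recovers the theorem in full, with the original assumptions and tuning parameters. Moreover, when the design density may vanish, it doubles the exponent and removes a logarithmic factor, and a different number of neighbors improves the rate in every case.
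\end{abstract}

\section{Introduction}\label{sec:intro}

In a linear random coefficient model (RCM), a response $Y$ is generated from independent random vectors $X,\beta\in\mathbb{R}^d$ through
\begin{align}\label{eq:model}
Y=\langle\beta,X\rangle .
\end{align}
One observes $n$ independent copies of $(X,Y)$ and wishes to recover the law $\mu_\beta$ of the hidden coefficient $\beta$.

The nonparametric study of this problem goes back to \citet{BH92}. Later approaches include minimum-distance estimation \citep{BM94}, kernel methods \citep{HKM10}, and series expansions \citep{GG22}. Recently, \citet{C26} obtained logarithmic minimax rates in the $W_1$ distance for designs that leave an angular gap.

For designs without such a gap, \citet{LYH25} combined nearest neighbors (NNs) with the sliced Wasserstein distance. Their main result, Theorem 4.2 there, gives polynomial rates with no smoothness condition on $\mu_\beta$. Its proof, the only one we know of, has two technical ingredients. The first is the theorem of \citet{FG15} on empirical measures. The second is a moment bound for the distance to the $k$-th NN. That bound is obtained by integrating Bernstein's inequality over all radii, with separate arguments for a density bounded below, for directions far from the low-density region, and for directions near it.

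This paper proves the theorem without either ingredient. We never estimate the distance to the $k$-th NN. Instead, we fix one cap of probability at least $k/n$ around each direction and let some neighbors fall outside it. Their expected fraction is at most $k^{-1/2}$, which is already the order of the bound on the squared sampling error. The design then matters only through the radius of this cap, and a single inclusion of balls supplies a radius that works in all directions.

Several parts of the argument are borrowed. The minimum-distance comparison and the oracle empirical measure are kept from \citet{LYH25}. Comparing the $k$-NN ball with a ball of mass $k/n$ through a binomial count is a device from consistency proofs for NN rules \citep[Chapter 11]{DGL96}; see also \citet{CD14} for rates expressed through radii of prescribed mass. The one-dimensional bound in Lemma \ref{lem:line} is classical \citep{BL19}, and we include its proof. Closely related bias--variance analyses of NN empirical measures, with rates in $W_1$ for covariates in a cube, are due to \citet{DMP23} and \citet{BCJ24}. Our contribution is to show that the count and the cap bound suffice for the whole theorem, and strengthen it.

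\vspace{0.2cm}
\noindent{\bf Paper organization.} Section \ref{sec:method} recalls the estimator. Section \ref{sec:theory} states the assumptions, a finite-sample bound, and the resulting rates. The Appendix contains all proofs.

\vspace{0.2cm}
\noindent{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|_2$, with open and closed balls $B_r(a)$ and $\bar B_r(a)$. The uniform probability measure on the unit sphere $\Sph$ is $\sigma$. For a probability measure $\mu$ on $\mathbb{R}^d$ and $V\in\Sph$, the image of $\mu$ under $x\mapsto\langle x,V\rangle$ is $\mu^V$.

\section{Method}\label{sec:method}

The Wasserstein metric $W_2(\mu,\nu)$ is the infimum of $(\E\|Z-Z'\|_2^2)^{1/2}$ over all couplings of $Z\sim\mu$ and $Z'\sim\nu$. Its sliced version is
\[
SW_2(\mu,\nu)=\Big(\int_{\Sph}W_2^2(\mu^V,\nu^V)\dd\sigma(V)\Big)^{1/2}.
\]

Normalize the data by $\tilde X_i=X_i/\|X_i\|_2$ and $\tilde Y_i=Y_i/\|X_i\|_2$, so that $\tilde Y_i=\langle\beta_i,\tilde X_i\rangle$. For $k\in[n]$ and $V\in\Sph$, let $S_X(V,k)$ index the $k$ points among $\tilde X_1,\dots,\tilde X_n$ that are closest to $V$, with ties broken by index. Put
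\[
\bar\mu_k^V=\frac1k\sum_{i\in S_X(V,k)}\delta_{\tilde Y_i\langle\tilde X_i,V\rangle}
\qquad\text{and}\qquad
\mathcal F_k(\mu)=\int_{\Sph}W_2^2(\bar\mu_k^V,\mu^V)\dd\sigma(V).
\]
The estimator of \citet{LYH25} is any
\begin{align}\label{eq:mde}
\hat\mu_\beta\in\argmin_{\mu\in\mathcal P_N(\bar B_R(0))}\mathcal F_k(\mu),
\end{align}
where $\mathcal P_N(\bar B_R(0))$ is the set of measures $N^{-1}\sum_{j=1}^N\delta_{w_j}$ with $w_1,\dots,w_N\in\bar B_R(0)$.

\section{Theory}\label{sec:theory}

We first reduce the two design assumptions to one inequality for caps, and then bound the risk in terms of that inequality.

\subsection{Assumptions}

Throughout, $d\ge2$ and $X\neq0$ almost surely, so that $\tilde X=X/\|X\|_2$ is defined. The following four conditions restate Assumptions 4.1--4.4 of \citet{LYH25}. The first two concern the sample and the coefficient.

\begin{assumption}\label{as:iid}
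The triples $(X_i,Y_i,\beta_i)$, $i\in[n]$, are independent copies of $(X,Y,\beta)$, where \eqref{eq:model} holds and $X$ and $\beta$ are independent.
\end{assumption}

\begin{assumption}\label{as:support}
Almost surely $\|\beta\|_2\le R$, where $R<\infty$.
\end{assumption}

The other two are alternative conditions on the design. The second allows the density to vanish.

\begin{assumption}\label{as:bounded}
The vector $\tilde X$ has a $\sigma$-density $f_{\tilde X}$, and $f_{\tilde X}\ge\tau_0$ for a constant $\tau_0>0$.
\end{assumption}

\begin{assumption}\label{as:vanishing}
The vector $\tilde X$ has a $\sigma$-density $f_{\tilde X}$, and there are positive constants $\tau_0,\rho_0,C_{\tilde X},\alpha$ with the following property. Whenever $0<\tau\le\tau_0$ and $0<\rho\le\rho_0$, there is a closed set $D(\tau)\subset\Sph$, outside which $f_{\tilde X}>\tau$ holds $\sigma$-almost everywhere, such that every $V\in\Sph$ lies within distance $C_{\tilde X}\tau^\alpha+\rho$ of some point of
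\[
L(\rho,\tau)=\{U\in\Sph: B_\rho(U)\cap D(\tau)=\emptyset\}.
\]
\end{assumption}

Decreasing $\tau_0$ or $\rho_0$ preserves these conditions, so we take $\tau_0,\rho_0\le1$. Under either condition, ties in the distances to a fixed $V$ have probability zero. By Fubini's theorem, $\mathcal F_k$ is then almost surely the same for all tie-breaking rules.

\begin{proposition}\label{prop:cap}
Suppose that Assumption \ref{as:bounded} or Assumption \ref{as:vanishing} holds, and set, respectively,
\[
(s,A)=\Big(d-1,\ \frac{\pi}{\tau_0}\Big)
\qquad\text{or}\qquad
(s,A)=\Big(d-1+\frac1\alpha,\ C_{\tilde X}+\frac{2\pi}{\tau_0\rho_0}\Big).
\]
Then
\begin{align}\label{eq:cap}
\mathbb P\big(\|\tilde X-V\|_2\le At\big)\ge t^s\qquad\text{for all }V\in\Sph\text{ and }0<t\le1.
\end{align}
\end{proposition}

\begin{remark}
If the model has an intercept, $\tilde X$ lies in a hemisphere. Assumption \ref{as:vanishing} should then be checked, and the estimator computed, after multiplying each pair $(X_i,Y_i)$ by an independent random sign, as in the proof of Proposition 4.1 of \citet{LYH25}. This operation preserves Assumptions \ref{as:iid} and \ref{as:support}.
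\end{remark}

\subsection{Estimation}

Our first result holds for all values of the tuning parameters and does not require a design density.

\begin{theorem}\label{thm:finite}
Let Assumptions \ref{as:iid} and \ref{as:support} hold, and let $k\in[n]$ and $N\ge1$. Suppose that $r>0$ satisfies
\[
\mathbb P\big(\|\tilde X-V\|_2\le r\big)\ge k/n\qquad\text{for all }V\in\Sph.
\]
Then \eqref{eq:mde} has a solution, and every solution satisfies
\[
\big(\E[SW_2^2(\mu_\beta,\hat\mu_\beta)]\big)^{1/2}\le R\big(2r+5k^{-1/4}+2N^{-1/4}\big).
\]
\end{theorem}

Proposition \ref{prop:cap} permits the choice $r=A(k/n)^{1/s}$, and the rates follow by substitution. Noninteger values of $N=k$ may be rounded in either direction.

\begin{theorem}\label{thm:rates}
Let Assumptions \ref{as:iid} and \ref{as:support} hold, and let $\hat\mu_\beta$ be any solution of \eqref{eq:mde}. Put $C=R(4A+9)$, with $A$ as in Proposition \ref{prop:cap}.
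\begin{itemize}
\item[(i)] If Assumption \ref{as:bounded} holds, then
\[
\E[SW_2(\mu_\beta,\hat\mu_\beta)]\le
\begin{cases}
Cn^{-\frac1{d+5}}, & 2\le d\le5,\quad N=k=n^{\frac6{d+5}},\\[2pt]
Cn^{-\frac1{2d-1}}, & d\ge6,\quad N=k=n^{\frac d{2d-1}},\\[2pt]
Cn^{-\frac1{d+3}}, & d\ge2,\quad N=k=n^{\frac4{d+3}}.
\end{cases}
\]
\item[(ii)] If Assumption \ref{as:vanishing} holds, then
\[
\E[SW_2(\mu_\beta,\hat\mu_\beta)]\le
\begin{cases}
Cn^{-\frac{\alpha}{d\alpha+5\alpha+2}}, & 2\le d\le5,\quad N=k=n^{\frac{6\alpha}{d\alpha+5\alpha+2}},\\[2pt]
Cn^{-\frac{\alpha}{2d\alpha-\alpha+2}}, & d\ge6,\quad N=k=n^{\frac{d\alpha}{2d\alpha-\alpha+2}},\\[2pt]
Cn^{-\frac{\alpha}{d\alpha+3\alpha+1}}, & d\ge2,\quad N=k=n^{\frac{4\alpha}{d\alpha+3\alpha+1}}.
\end{cases}
\]
\end{itemize}
\end{theorem}

Theorem \ref{thm:rates} contains Theorem 4.2 of \citet{LYH25}. The first two lines of (i) are part (i) of that theorem. The first two lines of (ii) have the same tuning as its part (ii), where the rates are
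\[
n^{-\frac{\alpha}{2d\alpha+10\alpha+4}}\log n
\qquad\text{and}\qquad
n^{-\frac{\alpha}{4d\alpha-2\alpha+4}}\log n .
\]
Our exponents are twice as large, and our constant depends on neither $d$ nor $\alpha$. The third line of each part is faster still. We do not claim that it is minimax optimal.

\begin{remark}
The gains have two sources. First, the projected measures live on the line, so their sampling error can be bounded without reference to $d$. Second, Lemma A.2 of \citet{LYH25} passes from a low-density direction to a nearby good one by adding their distance to a \emph{squared} radius. Proposition \ref{prop:cap} adds it to the radius itself.
\end{remark}

\appendix

\section{Proofs}

\subsection{Proof of the result concerning the assumptions}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
The sphere has diameter $2$, so we may suppose that $At<2$. Put $\lambda=t/\tau_0$ and $\rho=\pi\lambda$. Then $\rho<2$ under Assumption \ref{as:bounded} and $\rho<\rho_0$ under Assumption \ref{as:vanishing}. In particular $\lambda<1$, and concavity gives $\sin(\lambda\theta)\ge\lambda\sin\theta$ on $[0,\pi]$. Since chords are shorter than arcs, every $U\in\Sph$ satisfies
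\begin{align}\label{eq:area}
\sigma(B_\rho(U))
\ge\frac{\int_0^{\lambda\pi}\sin^{d-2}\theta\dd\theta}{\int_0^{\pi}\sin^{d-2}\theta\dd\theta}
=\frac{\lambda\int_0^{\pi}\sin^{d-2}(\lambda\theta)\dd\theta}{\int_0^{\pi}\sin^{d-2}\theta\dd\theta}
\ge\lambda^{d-1}\ge\frac{t^{d-1}}{\tau_0}.
\end{align}

Under Assumption \ref{as:bounded} we have $\rho=At$, and \eqref{eq:cap} follows on taking $U=V$.

Under Assumption \ref{as:vanishing}, put $\tau=\tau_0t^{1/\alpha}\le\tau_0$, so that $\tau^\alpha\le t$. Choose $U\in L(\rho,\tau)$ with $\|U-V\|_2\le C_{\tilde X}t+\rho$. Since $C_{\tilde X}t+2\rho\le At$, we have $B_\rho(U)\subset\bar B_{At}(V)$. The density exceeds $\tau$ almost everywhere on $B_\rho(U)\cap\Sph$, so by \eqref{eq:area} this set has probability at least $\tau t^{d-1}/\tau_0=t^s$.
\end{proof}

\subsection{Proofs of the estimation bounds}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
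Fix $V\in\Sph$ for the first two steps, and consider the oracle measure
\[
\tilde\mu_k^V=\frac1k\sum_{i\in S_X(V,k)}\delta_{\langle\beta_i,V\rangle}.
\]

\par\noindent\textbf{Step 1.} We compare $\bar\mu_k^V$ with $\tilde\mu_k^V$ by counting. The point of the line $\mathbb R\tilde X_i$ closest to $V$ is $\langle\tilde X_i,V\rangle\tilde X_i$, and this line contains both $\tilde X_i$ and $0$. Hence
\[
\big|\langle\beta_i,V\rangle-\tilde Y_i\langle\tilde X_i,V\rangle\big|
=\big|\big\langle\beta_i,\,V-\langle\tilde X_i,V\rangle\tilde X_i\big\rangle\big|
\le R\min\{\|V-\tilde X_i\|_2,\,1\}.
\]
Let $M$ be the number of $i\in[n]$ with $\tilde X_i\in\bar B_r(V)$. Exactly $(k-M)_+$ of the $k$ neighbors lie outside this ball, so matching atoms with the same index gives
\[
W_2^2(\bar\mu_k^V,\tilde\mu_k^V)\le R^2\big\{r^2+(1-M/k)_+\big\}.
\]
The count $M$ is binomial, with mean $m\ge k$ and variance at most $m$. Therefore
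\[
\E(1-M/k)_+\le\E|1-M/m|\le m^{-1/2}\le k^{-1/2},
\]
and $\E W_2^2(\bar\mu_k^V,\tilde\mu_k^V)\le R^2(r^2+k^{-1/2})$.

\smallskip
\par\noindent\textbf{Step 2.} The set $S_X(V,k)$ is determined by the covariates, which are independent of the coefficients. Given the covariates, $\tilde\mu_k^V$ is thus the empirical measure of $k$ independent draws from $\mu_\beta^V$, and Lemma \ref{lem:line} gives $\E W_2^2(\tilde\mu_k^V,\mu_\beta^V)\le2R^2k^{-1/2}$. Combining this with Step 1 by the triangle and Minkowski inequalities, and integrating over $V$, we obtain
\begin{align}\label{eq:truth}
\big(\E\mathcal F_k(\mu_\beta)\big)^{1/2}\le R\big\{r+(1+\sqrt2)k^{-1/4}\big\}.
\end{align}

\par\noindent\textbf{Step 3.} For probability measures $\mu,\nu$ on $\bar B_R(0)$, the triangle inequalities for $W_2$ and in $L^2(\sigma)$ give
\[
\big|\mathcal F_k(\mu)^{1/2}-\mathcal F_k(\nu)^{1/2}\big|\le SW_2(\mu,\nu)\le\mathcal F_k(\mu)^{1/2}+\mathcal F_k(\nu)^{1/2}.
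\]
By the left inequality, moving each atom by at most $\epsilon$ changes $\mathcal F_k^{1/2}$ by at most $\epsilon$. A minimizer therefore exists, because $\bar B_R(0)^N$ is compact.

Let $\mu_N$ be the empirical measure of $N$ independent copies of $\beta$. It is a competitor in \eqref{eq:mde}, so all minimizers satisfy
\[
SW_2(\mu_\beta,\hat\mu_\beta)
\le\mathcal F_k(\mu_\beta)^{1/2}+\mathcal F_k(\mu_N)^{1/2}
\le2\mathcal F_k(\mu_\beta)^{1/2}+SW_2(\mu_\beta,\mu_N).
\]
Lemma \ref{lem:line}, applied in each direction, gives $\E SW_2^2(\mu_\beta,\mu_N)\le2R^2N^{-1/2}$. Taking $L^2(\mathbb P)$ norms and using \eqref{eq:truth} proves the theorem, since $2(1+\sqrt2)<5$ and $\sqrt2<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Each line asserts a rate $n^{-1/b}$ for $N=k=n^{q/b}$, where $q=6$, $d$, and $4$ in the first, second, and third line of each part. We have $b=q+s+1/\alpha$ in the first two lines of (ii), and $b=q+s$ in the other four. Thus $q\ge4$ and $b-q\ge s\ge1$ in all cases.

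After rounding, $k\in[n]$ and $n^{q/b}/2\le k\le2n^{q/b}$, so
\[
(k/n)^{1/s}\le2n^{-1/b}\qquad\text{and}\qquad k^{-1/4}\le2^{1/4}n^{-1/b}.
\]
By Proposition \ref{prop:cap}, Theorem \ref{thm:finite} applies with $r=A(k/n)^{1/s}$. Together with Jensen's inequality, it yields
\[
\E[SW_2(\mu_\beta,\hat\mu_\beta)]\le R\big(4A+7\cdot2^{1/4}\big)n^{-1/b}\le Cn^{-1/b}.\qedhere
\]
\end{proof}

\subsection{An auxiliary lemma}

The following computation is standard; compare \citet[Section 3]{BL19} and \citet[Section 4.1]{DMP23}.

\begin{lemma}\label{lem:line}
If $\nu_\ell$ is the empirical measure of $\ell$ independent draws from a law $\nu$ on $[-R,R]$, then $\E W_2^2(\nu_\ell,\nu)\le2R^2\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Let $F_\ell$ and $F$ be the two distribution functions. Coupling the measures through their quantile functions gives
\[
W_2^2(\nu_\ell,\nu)\le2R\int_0^1|F_\ell^{-1}(u)-F^{-1}(u)|\dd u=2R\int_{-R}^R|F_\ell(x)-F(x)|\dd x,
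\]
where both integrals equal the area between the graphs of $F_\ell$ and $F$. The variable $\ell F_\ell(x)$ is binomial, with mean $\ell F(x)$ and variance at most $\ell/4$. Hence $\E|F_\ell(x)-F(x)|\le1/(2\sqrt\ell)$, and integrating over $x$ proves the lemma.
\end{proof}

\end{document}
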